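# Limit theory and minimax rates for the intercept of an autoregression of unrestricted order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the intercept of an autoregression that starts from rest and has as many unknown parameters as observations. No stationarity, sparsity or decay of the coefficients is assumed. Over the class $\sum_j|\rho_j|\le A$, the minimax rate for a nonzero intercept is $n^{-1/4}$ if $A\le1$ and $n^{-1/6}$ if $A>1$, up to logarithmic factors. The estimators are built from the zeros of the generating polynomial of the data. We also obtain a normal limit that does not involve the autoregressive coefficients, so that one confidence interval serves all orders and all configurations of stationary, unit and explosive roots. Uniform consistency persists when the error variance is infinite.

## 1 Introduction

Inference in an autoregression usually begins with a bound on its order and a hypothesis about its roots. This paper asks what can be learned about the intercept without either. The model is
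$$
y_t=\mu+\sum_{j=1}^{t-1}\rho_jy_{t-j}+e_t,\qquad t=1,\dots,n, \tag{1}
$$
where the $e_t$ are iid with mean zero and $\mu,\rho_1,\dots,\rho_{n-1}$ are all unknown.

Liu and Liu (2018) studied least squares in the first-order model with $\mu\neq0$ and a possibly infinite variance. They treated six regimes of the root separately and asked for inference that is robust to all of them. Their Theorem 4 contains the fact from which we start. When the variance is finite and $\rho_1=1+c/\sqrt n$ with $c<0$, the error of the estimated intercept is of order $n^{-1/4}$. Since one unknown coefficient costs this much, one might expect $n-1$ of them to make estimation impossible. Least squares in (1) indeed fits the data exactly and returns $y_1$ as its estimate of $\mu$.

Procedures that are uniform in the root are known for models of fixed order; see Mikusheva (2007), Andrews and Guggenberger (2014), Liu and Peng (2019), Magdalinos and Petrova (2025), and Andrews, Li and Zheng (2026). The infinite-order theory of Berk (1974) and Sancetta (2017) uses stationarity and decay of the coefficients. Without uniform decay, Faust (1999) and Pötscher (2002) proved impossibility results for long-run parameters. We know of no earlier uniformly consistent estimator of $\mu$ in (1).

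For a power series $F$, let $[F]$ be the sum of its terms of degree less than $n$, and let $\|F\|_1$ and $\|F\|_2$ be the norms of its coefficient sequence. Put $\phi(z)=1-\sum_{j<n}\rho_jz^j$. The coefficients of $\psi=[1/\phi]$ are the impulse responses. We treat two cases:

- **P1)** $\|\phi\|_1\le e^L$ and $\|\psi\|_1\le e^L$, where $\log n\le L=o(n)$;
- **P2)** $\|\phi\|_1\le n$, with no condition on $\psi$ or on the roots.

If $\sum|\rho_j|\le1$, then $|\psi_j|\le1$, and P1) holds with $L=\log n$. Every non-explosive AR($p$) model with $p=o(n)$ satisfies P1) with $L=p\log(2en/p)$, whatever the multiplicities of its roots. Case P2) contains all six regimes of Liu and Liu, with $y_0=0$.

Our main result determines the minimax rate for a nonzero intercept, up to powers of $\log n$:
$$
\text{over }\Big\{\sum_j|\rho_j|\le A\Big\}\text{ the rate is }\quad
\begin{cases}n^{-1/4},&0<A\le1,\\ n^{-1/6},&A>1.\end{cases}
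$$
Thus, for $A\le1$, passing from one unknown coefficient to $n-1$ leaves the exponent $1/4$ unchanged.

Several tools are borrowed. Our scale statistic is a damped form of the estimator of Davis and Jones (1968). Zeros of Gaussian power series were analysed by Peres and Virág (2005), and Abreu et al. (2018) used their displacement by a signal for filtering. The chaos expansion of the log-modulus follows Sodin and Tsirelson (2004), and its comparison with the Gaussian case by Lindeberg replacement follows Tao and Vu (2015).

Section 2 defines the estimators and states the results. Section 3 contains the proofs, and Section 4 discusses what remains open.

## 2 Methodology and main results

Let
$$
Y(z)=\sum_{t=1}^ny_tz^{t-1},\qquad U(z)=\sum_{t=1}^n(\mu+e_t)z^{t-1}.
$$
Then (1) reads $[\phi Y]=U$. Apart from the truncation, $Y$ and $U$ have the same zeros wherever $\phi$ does not vanish, and $Y(0)=U(0)$. We therefore use statistics that depend only on the zeros and on the value at the origin.

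For a tuning parameter $m>1$, put
$$
r=(1-1/m)^{1/2},\qquad a=1-m^{-1/2},\qquad p_a(\omega)=\frac{1-a^2}{2\pi|e^{i\omega}-a|^2}.
$$
Integrals in $\omega$ are over $[-\pi,\pi]$. For $F$ analytic on $\{|z|\le r\}$ with real coefficients and $F(0)\ne0$, define
$$
B_m(F)=F(ra)\exp\Big\{-\int\log|F(re^{i\omega})|\,p_a(\omega)\,d\omega\Big\},
$$
$$
S_m(F)=\frac{e^{\gamma/2}}{\sqrt m}\exp\Big\{\frac1{2\pi}\int\log|F(re^{i\omega})|\,d\omega\Big\},
$$
where $\gamma$ is Euler's constant. The Poisson–Jensen formula gives
$$
B_m(F)=\operatorname{sgn}F(0)\prod_\zeta\frac{|\zeta|}{\zeta}\,\frac{\zeta-ra}{r-\bar\zeta a},\qquad
S_m(F)=\frac{e^{\gamma/2}}{\sqrt m}|F(0)|\prod_\zeta\frac r{|\zeta|}, \tag{2}
$$
where $\zeta$ runs over the zeros of $F$ in $\{|z|<r\}$. In particular $|B_m(F)|\le1$.

Let $\{\xi_s\}_{s\in\mathbb R}$ be a stationary circular complex Gaussian process with $E\xi_s\bar\xi_0=1/(1-is)$. Let $q(x)=1/\{\pi(1+x^2)\}$ and
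$$
G(\nu)=E\log|\nu+\xi_0|=\log|\nu|+\frac12\int_{|\nu|^2}^\infty\frac{e^{-s}}s\,ds,\qquad G(0)=-\frac\gamma2 .
$$
Define
$$
\beta(\lambda)=\lambda\exp\Big\{-\int_{\mathbb R}G(\lambda/x)q(x)\,dx\Big\},\qquad
\vartheta(\lambda)=\int_{\mathbb R}e^{-\lambda^2/x^2}q(x)\,dx .
$$
Since $dG/d\log|\nu|=1-e^{-|\nu|^2}$, we have $\beta'(\lambda)=\vartheta(\lambda)\beta(\lambda)/\lambda>0$, where $\beta(\lambda)/\lambda=e^{\gamma/2}$ at zero. Hence $\beta$ is a $C^1$ diffeomorphism of $\mathbb R$ onto $(-1,1)$. Our basic statistic is
$$
T_m(F)=S_m(F)\,\beta^{-1}\{B_m(F)\}.
$$
Any estimator is set to zero when its definition fails.

The limiting variance involves, for real $\nu$,
$$
Q_\nu(\xi)=\log|\nu+\xi|-G(\nu)-\frac{1-e^{-\nu^2}}{\nu}\operatorname{Re}\xi,\qquad
\Gamma(\nu)=\int_{\mathbb R}E\{Q_\nu(\xi_0)Q_\nu(\xi_s)\}\,ds .
$$
The function $Q_\nu$ is orthogonal to constants and to linear functions, so the last integrand is $O(1/(1+s^2))$ uniformly in $\nu$. Thus $\Gamma$ is bounded, continuous and nonnegative. It follows that
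$$
v(\lambda)=\frac1{\vartheta(\lambda)^{2}}\int_{\mathbb R}\big\{\pi x^2e^{-2\lambda^2/x^2}+2\lambda^2\Gamma(\lambda/x)\big\}q(x)^2\,dx
$$
is continuous and positive.

We use the following conditions on the errors.

- **C1)** The $e_t$ are iid with mean zero and a bounded density.
- **C2)** The function $l(x)=E\{e_t^2I(|e_t|\le x)\}$ is slowly varying at infinity.
- **C3)** $E|e_t|^5<\infty$. In this case write $\sigma^2=Ee_t^2$ and $\lambda=\mu/\sigma$.

Condition C2) is that of Liu and Liu and allows an infinite variance. The error law is fixed and unknown. The parameters $\mu$ and $\phi$ may depend on $n$ in any way, provided that $\mu$ stays bounded. **All the limit results below are therefore uniform in $(\mu,\phi)$.**

### 2.1 Limit theory for the subexponential case

We first evaluate the statistics at the unobserved polynomial $U$.

**Lemma 1.** *Let $m\to\infty$ with $m\le n/(30\log n)$.*

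*i) Under C1) and C2), $T_m(U)-\mu\overset p\to0$.*

*ii) Under C1) and C3), $S_m(U)=\sigma+O_p(m^{-1/3}\log m)$ and*
$$
\Big(\frac{m^{1/4}\{T_m(U)-\mu\}}{\sigma\sqrt{v(\lambda)}},\ \frac{U(r)-\mu/(1-r)}{\sigma\sqrt m}\Big)\overset d\to N(0,I_2).
$$

Under P1), the data can be used in place of $U$ without fitting any coefficient.

**Theorem 1.** *Assume P1), and let $m\to\infty$ with $m\le n/(30L)$. Put $\hat\mu=T_m(Y)$ and $\hat\sigma=S_m(Y)$.*

*i) Under C1) and C2), $\hat\mu-\mu\overset p\to0$.*

*ii) Under C1) and C3),*
$$
\Big(\frac{m^{1/4}(\hat\mu-\mu)}{\hat\sigma\sqrt{v(\hat\mu/\hat\sigma)}},\ \frac{\phi(r)Y(r)-\mu/(1-r)}{\hat\sigma\sqrt m}\Big)\overset d\to N(0,I_2).
$$
*The choice $m=n/(30L)$ gives $\hat\mu-\mu=O_p\{(L/n)^{1/4}\}$.*

**Remark 1.** The squared length of this vector has a $\chi^2_2$ limit. It gives a uniformly valid confidence ellipse for $\mu$ and the discounted sum of coefficients $1-\phi(r)=\sum_j\rho_jr^j$. In an AR(1) model this is an ellipse for $(\mu,\rho_1)$.

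**Remark 2.** Let $\sum|\rho_j|\le1$ and $m=n/(30\log n)$. If $\mu$ is bounded away from zero, then $\hat\mu/\{(1-r)Y(r)\}$ estimates $\phi(r)$ with relative error $O_p\{(\log n/n)^{1/4}\}$. If $\mu=0$, no estimator has uniformly smaller relative error than order $(\log n)^{-1/2}$, as shown in the proof of Theorem 3. For this measure of persistence, an intercept turns a logarithmic rate into a polynomial one.

### 2.2 Limit theory for arbitrary roots

Under P2) the data may grow exponentially, and they must be filtered first. Put
$$
m_0=\frac{n^{1/2}}{\log^2n},\qquad m_1=\frac{n^{2/3}}{\log^4n},\qquad K=\frac n{m_1\log^2n}=n^{1/3}\log^2n .
$$
For integers $k\in[\sqrt{m_1},2\sqrt{m_1}]$, let $D_k$ be the closed disc with centre $z_k=(1-1/m_1)e^{ik/m_1}$ and radius $1/(4m_1)$. These discs are disjoint.

Call a real polynomial $\tilde\phi$ of degree less than $n$ *admissible* if, with $\tilde U=[\tilde\phi Y]$:

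- $\tilde\phi(0)=1$, $\|\tilde\phi\|_1\le n$ and $\|\tilde U\|_1\le n^2$;
- $|\tilde U|\ge n^{-7}$ at the origin, on every circle $\partial D_k$, and at every zero of $\tilde\phi$ in the closed unit disc.

Fix a smooth function $\chi\ge0$, not identically zero, supported in the unit disc, and set $\chi_k(z)=\chi\{4m_1(z-z_k)\}$. Define a smoothed count of zeros and a weight by
$$
Z_k(F)=\sum_{F(\zeta)=0}\chi_k(\zeta),\qquad
W_k(\tilde\phi)=\min\Big\{1,\Big(2+K^{-1}\log\max_{D_k}|\tilde\phi|\Big)_+\Big\}.
$$
An admissible polynomial need not be close to the true one. The next, deterministic, lemma shows why this does not matter.

**Lemma 2.** *Let $\phi$ and $\tilde\phi$ be admissible for the same data, with filtered polynomials $U$ and $\tilde U$. For large $n$, with constants independent of the data:*

*i) $B_{m_0}(\tilde U)-B_{m_0}(U)$ and $\log\{S_{m_0}(\tilde U)/S_{m_0}(U)\}$ are $O(1/n)$;*

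*ii) $Z_k(\tilde U)-Z_k(U)=O(1/n)$ whenever $W_k(\tilde\phi)>0$;*

*iii) $W_k(\tilde\phi)-W_k(\phi)=O(n^{-1/3})$ for all $k$.*

Choose any admissible $\tilde\phi$. The conditions are semialgebraic, so the choice can be made measurable. Put $\hat\mu_0=T_{m_0}(\tilde U)$ and $\hat\sigma_0=S_{m_0}(\tilde U)$. With $H(z)=(1-|z|^2)/|1-z|^2$ and area measure $d^2z$, let
$$
\bar Z_k(s)=\int\chi_k(z)\,\frac{\{1+s^2H(z)\}e^{-s^2H(z)}}{\pi(1-|z|^2)^2}\,d^2z .
$$
This is strictly decreasing in $s\ge0$. Let $\tilde\lambda\ge0$ be the root of
$$
\Psi(s)=\sum_kW_k(\tilde\phi)\{Z_k(\tilde U)-\bar Z_k(s)\},
$$
and define $\tilde\mu=\operatorname{sgn}(\hat\mu_0)\,\hat\sigma_0\,\tilde\lambda$.

**Theorem 2.** *Assume P2).*

*i) Under C1) and C2), $\hat\mu_0-\mu\overset p\to0$.*

*ii) Under C1) and C3),*
$$
\frac{m_0^{1/4}(\hat\mu_0-\mu)}{\hat\sigma_0\sqrt{v(\hat\mu_0/\hat\sigma_0)}}\overset d\to N(0,1).
$$

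*iii) If, in addition, $\mu$ is bounded away from zero, then $\tilde\mu-\mu=O_p(n^{-1/6}\log^2n)$.*

**Remark 3.** Here is an informal explanation of the two exponents. The intercept pushes the zeros of $U$ out of the region where $\lambda^2H$ is large. About $\sqrt m$ zeros lie along the edge of this region in $\{|z|\le r\}$, which suggests an accuracy of $m^{-1/4}$. When $\sum|\rho_j|\le1$, they are visible for $m$ nearly as large as $n$. Otherwise $|\phi|$ can be as small as about $e^{-\sqrt m}$ near them. This must exceed the truncation error $r^n\approx e^{-n/(2m)}$, which limits $m$ to about $n^{2/3}$.

### 2.3 Lower bounds

Let $\Omega$ be either $\{|z|\le s\}$ or $\{|z|\le1,\ \operatorname{Re}z\le s\}$, where $s\in[1/2,1)$ may depend on $n$. For a real polynomial $f$ of degree less than $n$, put
$$
\|f\|_\Omega=\inf\Big\{\max_\Omega|F|:\ F\text{ analytic near }\Omega,\ [F]=f\Big\}.
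$$
This is a norm by Cauchy's estimates, and $\|[fg]\|_\Omega\le\|f\|_\Omega\|g\|_\Omega$. The next lemma provides a random filter that hides every perturbation that is small on $\Omega$.

**Lemma 3.** *There is a random real polynomial $h$ of degree less than $n$, with $h(0)=0$ and $P(\|h\|_\Omega\le n^{-3})\to1$, that has the following property. Let $U_1,U_2$ be real random polynomials of degree less than $n$, independent of $h$, each with Gaussian coefficients whose covariance matrix is at least $I_n/4$. Suppose that*
$$
P\big(\|U_1\|_1\le n^2/2,\ \|U_2-U_1\|_\Omega\le n^{-50}\big)\to1 .
$$
*Then the total variation distance between the laws of $[U_1/(1+h)]$ and $[U_2/(1+h)]$ tends to zero.*

**Theorem 3.** *Let the errors be standard normal. In each case below there is $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\check\mu}\ \sup_{\mu\in[1/2,1],\ \phi\in\mathcal P}P(|\check\mu-\mu|\ge c\,\delta_n)\ge\frac13,
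$$
*where the infimum is over all estimators:*

*i) $\mathcal P=\{\sum|\rho_j|\le A\}$ with $A>0$, and $\delta_n=n^{-1/4}$;*

*ii) $\mathcal P=\{\sum|\rho_j|\le A\}$ with $A>1$, and $\delta_n=n^{-1/6}(\log n)^{-2/3}$;*

*iii) $\mathcal P$ is the class P1), and $\delta_n=\{L/(n\log n)\}^{1/4}$.*

**Remark 4.** Theorems 1–3 together prove the minimax statement of Section 1. They also show that the explicit estimator of Theorem 1 is within a factor $(\log n)^{1/4}$ of the optimal rate for every $L$.

## 3 Detailed proofs of the main results

The positive constants $c,C$ may change from line to line, and $n$ is large. We abbreviate "with probability tending to one" to w.h.p. Three auxiliary lemmas come first.

**Lemma 4.** *Let $F=\sum_{t<n}f_tz^t$ be a real random polynomial. Suppose that, given some $\sigma$-field that determines the other coefficients, $f_0$ and $f_1$ are independent with densities at most $M$. Let $\mathcal C$ be a finite union of piecewise smooth curves in the closed unit disc, each of length at least $n^{-3}$. Then, for $\varepsilon\le1$,*
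$$
P\Big(\|F\|_1\le n^2,\ \min_{\mathcal C}|F|\le\varepsilon\Big)\le8n^3M^{3/2}\varepsilon^{1/2}\int_{\mathcal C}|\operatorname{Im}z|^{-1/2}|dz| .
$$

*Proof.* For fixed $z$,
$$
P(|F(z)|\le2\varepsilon)\le\min\Big\{4M\varepsilon,\frac{16M^2\varepsilon^2}{|\operatorname{Im}z|}\Big\}\le\frac{8(M\varepsilon)^{3/2}}{|\operatorname{Im}z|^{1/2}} .
$$
On the event in question $|F'|\le n^3$, so $|F|\le2\varepsilon$ on an arc of length $\varepsilon n^{-3}$. Apply Markov's inequality to the length of $\{z\in\mathcal C:|F(z)|\le2\varepsilon\}$. ∎

The integral in Lemma 4 is bounded for $\{|z|=r\}$, for $\bigcup_k\partial D_k$ and for $\partial\Omega$.

Now let $m$ be as in Lemma 1, so that $r^n\le n^{-15}$. Choose $b_m\to\infty$ with $b_m^2\sim m\,l(b_m)$. Put $\sigma_m^2=l(b_m)$ if the variance is infinite, and $\sigma_m^2=Ee_t^2$ otherwise. Define
$$
X(\omega)=\frac{U(re^{i\omega})}{\sigma_m\sqrt m},\qquad \xi(\omega)=X(\omega)-EX(\omega),\qquad
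\nu(\omega)=\frac{\mu}{\sigma_m\sqrt m\,(1-re^{i\omega})}.
$$
Then $EX=\nu+O(n^{-14})$ and $|\nu(\omega)|\le C\min\{\sqrt m,1/(\sqrt m|\omega|)\}$. When the variance is finite,
$$
E\xi(\omega)\overline{\xi(\omega')}=\kappa(\omega-\omega'),\qquad E\xi(\omega)\xi(\omega')=\kappa(\omega+\omega'),
$$
where
$$
\kappa(\omega)=\frac1m\sum_{t=0}^{n-1}r^{2t}e^{it\omega},\qquad
|\kappa(\omega)|\le\frac C{1+m\operatorname{dist}(\omega,2\pi\mathbb Z)},\qquad \kappa(s/m)\to\frac1{1-is}. \tag{3}
$$
Finally, let $\mathcal I=\{\omega:|\sin\omega|\ge10/m\}$.

**Lemma 5.** *Under C1) and C2), $X(\omega)$ has a planar density bounded by $C$ for $\omega\in\mathcal I$, and for all $\omega$,*
$$
E\log^4|X(\omega)|\le C\log^4(2+|\nu(\omega)|). \tag{4}
$$
*Under C3), the density bound persists if any of the errors are replaced by independent $N(0,\sigma^2)$ variables and one error is replaced by a constant.*

*Proof.* Let $\Phi$ be the characteristic function of $e_t$. Symmetrization gives $|\Phi(x)|\le\exp\{-cx^2l(1/|x|)\}$ near zero. By C1), $\Phi\in L^2$, and $|\Phi|$ is bounded away from one outside each neighbourhood of zero.

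For $\omega\in\mathcal I$ and any $\alpha$,
$$
\sum_{0\le t<m}\cos^2(t\omega-\alpha)\ge\frac m2-\frac1{2|\sin\omega|}\ge0.45m .
$$
Thus $r^t|\cos(t\omega-\alpha)|\ge1/4$ for at least $cm$ indices $t$.

Consider the characteristic function of $X(\omega)$ at $u\in\mathbb R^2$, and let $c_0$ be a small constant. If $|u|\le c_0\sigma_m\sqrt m$, its modulus is at most
$$
\exp\{-c|u|^2l(\sigma_m\sqrt m/|u|)/\sigma_m^2\}\le Ce^{-c|u|},
$$
by Potter's bounds for slowly varying functions. For larger $|u|$, it is at most $e^{-cm}$ times the modulus of the factors from four consecutive indices below $m$. The product of two consecutive factors has squared $L^2(\mathbb R^2)$ norm at most $Cm\sigma_m^2/|\sin\omega|$. By Cauchy–Schwarz this region contributes $o(1)$ to the $L^1$ norm. Fourier inversion gives the density bound. The same argument covers the stated replacements.

For every $\omega$, the inequality $|\cos t\omega|<1/2$ implies $|\cos2t\omega|>1/2$. So $|\cos t\omega|\ge1/2$ for at least $cm$ indices $t<m$, and the one-dimensional version of the argument bounds the density of $\operatorname{Re}X(\omega)$.

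Under C2), $E|e_t|I(|e_t|>x)=o(l(x)/x)$ (Csörgő, Szyszkowicz and Wang, 2003, Lemma 1). Truncating the errors at $b_m$ and recentring therefore changes $\xi(\omega)$ by $o(1)$ in $L^1$, and $E|\xi(\omega)|\le C$. This bound and the density of $\operatorname{Re}X(\omega)$ give (4). ∎

**Lemma 6.** *Assume C1) and C3), with $\sigma=1$. Let $N=m^{1/4}$ or $N=m^{1/3}$. Let $p$ be a deterministic function with $\int|p|\le C$ and $N^2\sup|p|\le Cm$, and put*
$$
F=N\int\{\log|X(\omega)|-G(\nu(\omega))\}\,p(\omega)\,d\omega .
$$
*Write $E^*$ for expectation under standard normal errors.*

*i) $E^*F\to0$ and $E^*|F|\le C$.*

*ii) If $\sum c_t^2\le C$, $\max|c_t|\le Cm^{-1/4}$, and $f',f'',f'''$ are bounded and continuous, then*
$$
\Big|(E-E^*)f\Big(F+\sum_tc_te_t\Big)\Big|\le CNm^{-1/3}\log m .
$$

*iii) $E|F|\le C(1+Nm^{-1/3}\log m)$.*

*Proof.* By (4), the complement of $\mathcal I$ contributes at most $CN^{-1}\log m$ to $F$ in $L^2$. We may therefore assume that $p$ vanishes outside $\mathcal I$.

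i) Let the errors be normal. On $\mathcal I$ we have $|\kappa(2\omega)|\le1/(m|\sin\omega|)\le1/10$. The density of $\xi(\omega)$ at $x$ thus differs from that of $\xi_0$ by at most $Ce^{-|x|^2/2}/(m|\sin\omega|)$. The functions $x\mapsto\log|\nu+x|-\log(1+|\nu|)$ are bounded in $L^4(e^{-|x|^2/2}d^2x)$ uniformly in $\nu$. Hence
$$
E^*\log|X(\omega)|=G(\nu(\omega))+O\{1/(m|\sin\omega|)\},
$$
and the centred fourth moments of $\log|X(\omega)|$ are bounded. Integration gives $E^*F=O(N^{-1}\log m)$.

Let $\Pi_\omega$ be the orthogonal projection of $\mathbb R^n$ onto the span of the coefficient vectors of $\operatorname{Re}\xi(\omega)$ and $\operatorname{Im}\xi(\omega)$. Then
$$
\|\Pi_\omega u\|^2\le\frac Cm\Big|\sum_tu_tr^{t-1}e^{i(t-1)\omega}\Big|^2,
$$
so Parseval's identity gives $\int_{\mathcal I}\Pi_\omega\,d\omega\le(C/m)I_n$. On the $j$th Wiener chaos, conditioning on $\xi(\omega)$ acts as $\Pi_\omega^{\otimes j}\le\Pi_\omega\otimes I_n^{\otimes(j-1)}$. Every centred square-integrable variable $R$ therefore satisfies
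$$
\int_{\mathcal I}E^*\big[\{E^*(R\mid\xi(\omega))\}^2\big]\,d\omega\le\frac Cm\,E^*R^2 .
$$
Take $R$ to be the centred version of $\int f_\omega(\xi(\omega))p(\omega)\,d\omega$. Cauchy–Schwarz yields
$$
\operatorname{Var}^*\int f_\omega(\xi(\omega))\,p(\omega)\,d\omega\le\frac Cm\int\operatorname{Var}^*\{f_\omega(\xi(\omega))\}\,p(\omega)^2\,d\omega . \tag{5}
$$
Since $N^2\int p^2\le Cm$, we obtain $\operatorname{Var}^*F\le C$.

ii) Fix a smooth function $\ell$ on $\mathbb C$ that equals $\log|x|$ for $|x|\ge1$, and put $\ell_\delta(x)=\log\delta+\ell(x/\delta)$. Its derivatives of order $j\le3$ are bounded by $C\max(|x|,\delta)^{-j}$. Take $\delta=m^{-1/6}$ and write $\epsilon=Nm^{-1/3}\le1$.

By Lemma 5, replacing $\log|\cdot|$ by $\ell_\delta$ changes $F$ by at most $CN\delta^2=C\epsilon$ in $L^1$. Let $\tilde F$ be the smoothed functional plus $\sum c_te_t$, and let $\partial_t$ denote differentiation in $e_t$.

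Replace each error by a normal variable independently with probability $s\in[0,1]$. Lemma 5 gives
$$
|\partial_t\tilde F|\le C\epsilon,\qquad
\|\partial_t^2\tilde F\|_{L^2}\le C\epsilon\,r^{2t}m^{-1/2},\qquad
E|\partial_t^3\tilde F|\le C\epsilon\,r^{3t}m^{-1}.
$$
These bounds also hold when $e_t$ is frozen at any value. By Bessel's inequality,
$$
\sum_tE(\partial_t\tilde F)^2\le C+\frac{CN^2}m\int E|\nabla\ell_\delta(X(\omega))|^2p(\omega)^2\,d\omega\le C\log m .
$$
Put $\alpha_t=\|\partial_t\tilde F\|_{L^2}+r^{2t}m^{-1/2}$, so that $\sum\alpha_t^2\le C\log m$. The bound on $\partial_t^2\tilde F$ shows that, with $e_t$ frozen at $x$, the $L^2$ norm of $\partial_t\tilde F$ is at most $C(1+|x|)\alpha_t$.

Let $g_t(x)$ be the mean of $f(\tilde F)$ with $e_t$ frozen at $x$. The chain rule gives
$$
|g_t'''(x)|\le CE\big(|\partial_t\tilde F|^3+|\partial_t\tilde F||\partial_t^2\tilde F|+|\partial_t^3\tilde F|\big)\le C\epsilon(1+x^2)(\alpha_t^2+r^{3t}/m).
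$$
The derivative of $Ef(\tilde F)$ in $s$ is $\sum_t(E^*-E)g_t(e_t)$. The two error laws share their first two moments and have finite fifth moments. Taylor's formula bounds the derivative by $C\epsilon\log m$, and integration over $s$ proves ii).

iii) Combine i) and ii) with $f(x)=\sqrt{1+x^2}$. ∎

**Proof of Lemma 1.** Passing to subsequences, we may assume that $\lambda_m=\mu/\sigma_m$ converges.

*Step 1: centring.* The substitution $\tan(\omega/2)=x(1-a)/(1+a)$ turns $p_a(\omega)\,d\omega$ into $q(x)\,dx$. From
$$
|1-re^{i\omega}|^2=\frac{(1-r)^2+(1+r)^2\tan^2(\omega/2)}{1+\tan^2(\omega/2)}
$$
we get
$$
\Big|\log\frac{m|1-re^{i\omega}|^2}{x^2}\Big|\le\frac C{\sqrt m}+\log\Big(1+\frac C{mx^2}\Big)+\log\Big(1+\frac{x^2}m\Big).
$$
The right side has $q$-integral $O(m^{-1/2})$. Moreover $G$ is 1-Lipschitz in $\log|\nu|$, and $0\le G(\nu)-G(0)\le C\log(1+|\nu|^2)$. Therefore
$$
\int G(\nu)p_a\,d\omega=\int G(\lambda_m/x)q(x)\,dx+O(m^{-1/2}),\qquad
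\frac1{2\pi}\int G(\nu)\,d\omega=-\frac\gamma2+O(m^{-1/2}). \tag{6}
$$
We also have
$$
B_m(U)=\frac{U(ra)}{\sigma_m\sqrt m}\exp\Big(-\int\log|X|\,p_a\Big),\qquad
\frac{U(ra)}{\sqrt m}=\mu+\frac1{\sqrt m}\sum_t(ra)^{t-1}e_t+O(m^{-1/2}). \tag{7}
$$
From now on use the simpler substitution $\omega=x/\sqrt m$. It gives $p_a(\omega)\,d\omega=q_m(x)\,dx$, with $q_m\to q$ and $q_m\le Cq$. For fixed $x\ne0$, $\nu(\omega)-i\lambda_m/x\to0$.

*Step 2: part i).* Truncate the errors as in Lemma 5. Lindeberg's condition holds because $l(\varepsilon b_m)/l(b_m)\to1$ for each $\varepsilon>0$. By (3), for almost every $(x,x')$, the pair $\xi(x/\sqrt m),\xi(x'/\sqrt m)$ converges to two independent copies of $\xi_0$. The same holds at almost every pair of fixed frequencies.

By (4), (6) and dominated convergence of first and second moments,
$$
\int\log|X|\,p_a\,d\omega-\int G(\lambda_m/x)q(x)\,dx\overset p\to0,\qquad \frac{S_m(U)}{\sigma_m}\overset p\to1 .
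$$
The law of large numbers gives $U(ra)/\sqrt m=\mu+o_p(1)$. By (7), $B_m(U)=\beta(\lambda_m)+o_p(1/\sigma_m)$. Since $\beta^{-1}$ is $C^1$, part i) follows.

*Step 3: reduction of part ii).* By scale equivariance take $\sigma=1$. The assertion on $S_m(U)$ follows from (6) and Lemma 6 iii), with $N=m^{1/3}$ and $p=1/(2\pi)$.

Now let $F$ correspond to $N=m^{1/4}$ and $p=p_a$. By (6), (7) and the delta method,
$$
m^{1/4}\{T_m(U)-\mu\}=\frac{R_m}{\vartheta(\lambda)}+o_p(1),\qquad R_m=m^{-1/4}\sum_t(ra)^{t-1}e_t-\lambda F .
$$
It remains to find the joint limit of $R_m$ and $\xi(0)$. By Lemma 6 we may take the errors normal, centre $F$, and restrict its integral to $\mathcal I$. Below, $\lambda$ also denotes its own limit.

*Step 4: normality.* We use Theorem 2.2 of Chatterjee (2009). If $g$ is a $C^2$ function of a standard normal vector, with finite fourth moment and variance $s^2>0$, then its total variation distance from the normal law with the same mean and variance is at most
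$$
2\sqrt5\,s^{-2}(E\|\nabla g\|^4)^{1/4}(E\|\nabla^2g\|_{\rm op}^4)^{1/4}.
$$
Replace $\log|\cdot|$ by $\ell_\delta$, now with $\delta$ fixed. By (5) and Lemma 5, the centred $F$ changes by $O(\delta)$ in $L^2$. By Parseval's identity, the smoothed functional has gradient norm at most $C/\delta$. Its Hessian has operator norm at most $C\delta^{-2}Nm^{-1}\sup p_a\le C\delta^{-2}m^{-1/4}$.

Letting $m\to\infty$ and then $\delta\to0$ shows that each linear combination of $R_m$ and $\xi(0)$ has a centred normal limit, provided its variance converges.

*Step 5: the variance.* Gaussian integration by parts gives
$$
\log|X(\omega)|-E\log|X(\omega)|=\operatorname{Re}\{\xi(\omega)E(1/X(\omega))\}+Q(\omega),
$$
where $Q(\omega)$ lies in the chaoses of order at least two. The factor $E(1/X(x/\sqrt m))$ is bounded and tends to $-ij(x)$, where $j(x)=x(1-e^{-\lambda^2/x^2})/\lambda$, and $j=0$ if $\lambda=0$.

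The first-chaos part of $F$ is $m^{-1/4}\sum_{t\ge0}e_{t+1}r^tJ_m(t/\sqrt m)$, where
$$
J_m(u)=\int_{\sqrt m\,\mathcal I}E\{1/X(x/\sqrt m)\}e^{iux}q_m(x)\,dx\ \to\ J(u)=\int j(x)\sin(ux)q(x)\,dx
$$
uniformly in $u$. Parseval's identity gives $m^{-1/2}\sum_{t\in\mathbb Z}J_m(t/\sqrt m)^2\to\int_{\mathbb R}J^2$. The associated step functions therefore converge to $J$ in $L^2$.

Consequently the rescaled first-chaos kernel of $R_m$ converges in $L^2(0,\infty)$ to
$$
e^{-u}-\lambda J(u)=\int xe^{-\lambda^2/x^2}\sin(ux)q(x)\,dx .
$$
Its squared norm is $\pi\int x^2e^{-2\lambda^2/x^2}q^2\,dx$. On the same scale the kernel of $\xi(0)$ tends weakly to zero. Thus $\operatorname{Cov}\{R_m,\xi(0)\}\to0$, while $\operatorname{Var}\xi(0)\to1$.

For the higher chaoses, note that $Q(-\omega)=Q(\omega)$. For $\omega,\omega'\in\mathcal I\cap(0,\pi)$, (3) gives
$$
|EQ(\omega)Q(\omega')|\le C\|\Pi_\omega\Pi_{\omega'}\|_{\rm op}^2\le C(1+m|\omega-\omega'|)^{-2}.
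$$
At $\omega=x/\sqrt m$ and $\omega'=\omega+s/m$, this covariance tends to $E\{Q_{\lambda/x}(\xi_0)Q_{\lambda/x}(\xi_s)\}$. Here we use (3), the bounded fourth moments and the rotation invariance of $\{\xi_s\}$. Dominated convergence gives
$$
\operatorname{Var}\Big(m^{1/4}\int_{\mathcal I}Q\,p_a\,d\omega\Big)\to4\int_0^\infty\Gamma(\lambda/x)q(x)^2\,dx .
$$
Adding the two orthogonal parts, we find $\operatorname{Var}R_m\to\vartheta(\lambda)^2v(\lambda)$. ∎

**Proof of Theorem 1.** By Markov's inequality and Lemma 4, w.h.p. $\|U\|_1\le n^2$ and $\min_{|z|=r}|U|\ge n^{-7}$. We have $r^n\le e^{-15L}$, $[\phi\psi]=1$ and $Y=[\psi U]$. Hence, on $\{|z|\le r\}$,
$$
|\phi\psi-1|\le e^{2L}r^n\le\tfrac12,\qquad |\psi|\ge\tfrac12e^{-L},\qquad |Y/\psi-U|\le2e^{2L}n^2r^n\le2n^{-11}.
$$
Since $\psi$ has no zero there and $\psi(0)=1$, formula (2) gives $B_m(Y)=B_m(Y/\psi)$ and $S_m(Y)=S_m(Y/\psi)$. The defining integrals then yield
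$$
B_m(Y)=B_m(U)+O(n^{-4}),\qquad S_m(Y)=S_m(U)\{1+O(n^{-4})\}.
$$
Also $|\phi(r)Y(r)-U(r)|\le e^{2L}n^2r^n\le n^{-11}$. By Step 2 above, $B_m(U)$ stays in a compact subset of $(-1,1)$ w.h.p., and $S_m(U)=O_p(\sigma_m)=o_p(n)$. The theorem follows from Lemma 1 and the continuity of $v$. ∎

**Proof of Lemma 2.** Put $F=\tilde\phi U$ and $\tilde F=\phi\tilde U$. Both agree with $\phi\tilde\phi Y$ in degrees below $n$, and both have $\|\cdot\|_1\le n^3$. Hence
$$
|F(z)-\tilde F(z)|\le2n^3|z|^n,\qquad |z|\le1. \tag{8}
$$
Let $\mathcal O$ be the union of the open discs of radius $n^{-15}$ around the zeros of $F$. Each component of $\mathcal O$ has diameter at most $4n^{-14}$.

We first bound $|F|$ from below outside $\mathcal O$. For $z,z_*$ in the open unit disc, let $s=|z-z_*|/|1-\bar z_*z|$ and $M=(1+s)/(1-s)$. We claim that
$$
\log\frac{n^3}{|F(z)|}\le CM\log n\cdot\log\frac{n^3}{|F(z_*)|},\qquad z\notin\mathcal O. \tag{9}
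$$
Write $F/n^3=F_0\prod_jF_j$, where the $F_j$, $j\ge1$, are the Blaschke factors of the zeros in the open disc. Then $-\log|F_0|$ is a nonnegative harmonic function, so $-\log|F_0(z)|\le-M\log|F_0(z_*)|$ by Harnack's inequality. For $j\ge1$,
$$
1-|F_j(z)|^2\le M(1-|F_j(z_*)|^2)\le-2M\log|F_j(z_*)| .
$$
The first inequality is immediate for $z_*=0$ and is Möbius invariant. Since $|F_j(z)|\ge n^{-15}/2$, we also have $-\log|F_j(z)|\le C\log n\,(1-|F_j(z)|^2)$. Summing proves (9).

We apply (9) on two kinds of region $\mathcal E$.

- Let $\mathcal E=\{|z|\le1-1/(4m_0)\}$ and $z_*=0$. The right side of (9) is at most $Cm_0\log^2n=C\sqrt n$, while $|z|^n\le\exp(-\tfrac14\sqrt n\log^2n)$.
- Let $\mathcal E=\{|z-z_k|\le1/(2m_1)\}$, where $W_k(\tilde\phi)>0$. Let $z_*\in\partial D_k$ maximize $|\tilde\phi|$. Then $|F(z_*)|\ge n^{-7}e^{-2K}$ and $M\le C$. The right side of (9) is at most $CK\log n$, while $|z|^n\le\exp(-\tfrac12K\log^2n)$.

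In both cases (8) gives $|F-\tilde F|<|F|$ on $\mathcal E\setminus\mathcal O$. So $\tilde F$ has no zero there. By Rouché's theorem, $F$ and $\tilde F$ have equally many zeros in each component of $\mathcal O$ contained in $\mathcal E$. Writing $\#$ for the number of zeros in such a component,
$$
\#U-\#\phi=\#\tilde U-\#\tilde\phi .
$$
Admissibility and $|U'|\le n^3$ keep the zeros of $U$ at distance at least $n^{-10}$ from those of $\phi$ in the unit disc, and from the origin. The same holds for $\tilde U$ and $\tilde\phi$. Hence at most one term on each side is nonzero, and taking positive parts gives $\#U=\#\tilde U$. The zeros of $U$ and $\tilde U$ in these components can therefore be paired within distance $4n^{-14}$.

Every component that meets $D_k$ lies in the second region, and $\chi_k$ has Lipschitz constant $O(n)$. This proves ii).

For i), take $m=m_0$. Every component that meets $\{|z|\le r\}$ lies in the first region. In (2) we have $U(0)=\tilde U(0)=y_1$. Each factor equals one when $|\zeta|=r$, so it extends continuously by the value one to $|\zeta|>r$. On $|\zeta|\ge n^{-10}/2$, the factors of $B_m$ and the logarithms of the factors of $S_m$ have Lipschitz constant $O(n^{10})$. The factors of $B_m$ have modulus at most one, and there are fewer than $n$ pairs. This proves i).

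Finally, on $\partial D_k$, (8) and admissibility give $|\tilde\phi|\le n^9(|\phi|+e^{-2K})$, and the same holds with the roles reversed. Thus $|W_k(\tilde\phi)-W_k(\phi)|\le K^{-1}\log(2n^9)$, which proves iii). ∎

**Proof of Theorem 2.** For each fixed $z$, $P(|U(z)|<n^{-7})\le Cn^{-7}$. A union bound over the origin and the zeros of $\phi$, together with Lemma 4, shows that the true $\phi$ is admissible w.h.p. Parts i) and ii) now follow from Lemma 1 and Lemma 2 i), as in the proof of Theorem 1.

For iii), take $\sigma=1$. Put
$$
g(z)=G\big(\lambda\sqrt{H(z)}\big)-\tfrac12\log(1-|z|^2)=\log\Big|\frac{\lambda}{1-z}\Big|+\frac12\int_{\lambda^2H(z)}^\infty\frac{e^{-s}}s\,ds .
$$
The function $H$ is harmonic, and $|\nabla H|/H=2/(1-|z|^2)$. Hence
$$
\frac{\Delta g}{2\pi}=\frac{(1+\lambda^2H)e^{-\lambda^2H}}{\pi(1-|z|^2)^2}.
$$
By Green's formula, for deterministic weights $w_k\in[0,1]$,
$$
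\sum_kw_k\{Z_k(U)-\bar Z_k(|\lambda|)\}=\frac1{2\pi}\int(\log|U|-g)\sum_kw_k\Delta\chi_k\,d^2z .
$$
In polar coordinates, the radius $r$ ranges over an interval of length $1/(2m_1)$, and $m=1/(1-r^2)$ is of order $m_1$. On each such circle, $\log|U|-g=\log|X|-G(\nu)$. The function $p(\omega)=m_1^{-3/2}\sum_kw_k\Delta\chi_k(re^{i\omega})$ is bounded by $C\sqrt{m_1}$ and has support of length $O(m_1^{-1/2})$. Lemma 6 iii) with $N=m^{1/4}$ gives
$$
E\Big|\sum_kw_k\{Z_k(U)-\bar Z_k(|\lambda|)\}\Big|\le Cm_1^{-1}m_1^{3/2}m_1^{-1/4}=Cm_1^{1/4}. \tag{10}
$$
Taking $w_k=1$ shows that $\sum_kZ_k(U)=O_p(\sqrt{m_1})$. Now take $w_k=W_k(\phi)$, which is deterministic. Lemma 2 ii) and iii) yield
$$
\Psi(|\lambda|)=O_p(m_1^{1/4})+O_p(n^{-1/3}\sqrt{m_1})=O_p(m_1^{1/4}).
$$

Next we show that most weights equal one. Suppose that $n_*$ indices have $W_k(\phi)<1$. For each of them, $|\phi|<e^{-K}$ on an arc of $\{|z|=1-1/m_1\}$ of angle at least $1/(2m_1)$. Since $\phi(0)=1$, Jensen's formula gives
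$$
0\le\log n-\frac{n_*K}{4\pi m_1}.
$$
Therefore $n_*=o(\sqrt{m_1})$, and w.h.p. $\sum_kW_k(\tilde\phi)\ge\sqrt{m_1}/2$.

On the discs $D_k$, the function $H$ is bounded above and away from zero. So $-\bar Z_k'(s)\ge c$ on compact subsets of $(0,\infty)$, and w.h.p. $\Psi'\ge c\sqrt{m_1}$ in a fixed neighbourhood of $|\lambda|$. It follows that
$$
\tilde\lambda-|\lambda|=O_p(m_1^{-1/4})=O_p(n^{-1/6}\log n).
$$
By Lemmas 1 and 2, $\hat\sigma_0-\sigma=O_p(m_0^{-1/3}\log n)=O_p(n^{-1/6}\log^2n)$. By part i), $\hat\mu_0$ has the sign of $\mu$ w.h.p. This proves iii). ∎

**Proof of Lemma 3.** Consider the real polynomials of degree less than $n$ that vanish at zero. By John's ellipsoid theorem, this space has a Euclidean norm $|\cdot|_*$ with
$$
\|f\|_\Omega\le|f|_*\le\sqrt n\,\|f\|_\Omega .
$$
Put $\eta=n^{-4}$, and let $h/\eta$ be standard Gaussian for $|\cdot|_*$. Then $\|h\|_\Omega\le2\eta\sqrt n\le n^{-3}$ w.h.p.

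Let $e^\circ$ be a polynomial with $n$ iid standard normal coefficients, independent of everything else. Adding $\eta e^\circ$ to $U_1$ or $U_2$ changes its law by $o(1)$ in total variation, because the Kullback–Leibler divergence is $O(n\eta^4)$.

For a fixed polynomial $u$, let $\mathcal K_u$ be the law of $[(u+\eta e^\circ)/(1+h)]$. Truncated multiplication by $1+h$ has determinant one. The density of $\mathcal K_u$ at $x$ therefore equals the density of the centred Gaussian vector $[hx]-\eta e^\circ$ at $u-x$. It has the form $C(x)\exp(-\|u-x\|_x^2/2)$, where
$$
\|f\|_x^2=\eta^{-2}\min\big\{|f_1|_*^2+\|f_2\|_2^2:\ f=[f_1x]+f_2,\ f_1(0)=0\big\}.
$$
Take $V=U_1+\eta e^\circ$ and $x=[V/(1+h)]$. Then $U_1-x=[hx]-\eta e^\circ$, so $\|U_1-x\|_x^2\le4n$ w.h.p. We shall show that
$$
\|U_2-U_1\|_x\le1/n\quad\text{w.h.p.} \tag{11}
$$
Given (11), the likelihood ratio $\Lambda=d\mathcal K_{U_2}/d\mathcal K_{U_1}$ at $x$ tends to one in probability. The distance between the two mixtures is at most $E(1-\Lambda)_+\to0$, which proves the lemma.

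To prove (11), apply Lemma 4 with $M=n^4$. W.h.p., $\|V\|_1\le n^2$ and $\min_{\partial\Omega}|V|\ge n^{-20}$. Choose $d$ analytic near $\Omega$, with real Taylor coefficients, such that $[d]=U_2-U_1$ and $\max_\Omega|d|\le2n^{-50}$. Hermite's interpolation formula
$$
w(\zeta)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{d(z)}{zV(z)}\,\frac{zV(z)-\zeta V(\zeta)}{z-\zeta}\,dz
$$
defines a real polynomial of degree less than $n$, with $\|w\|_1\le Cn^{-50}n^{20}n^3=Cn^{-27}$.

By Cauchy's formula, $f=(d-w)/V$ is analytic near $\Omega$ and vanishes at zero. The maximum principle gives $\max_\Omega|f|\le Cn^{-7}$. Since $V=[(1+h)x]$,
$$
U_2-U_1=[f_1x]+w,\qquad f_1=[f(1+h)],\qquad |f_1|_*\le Cn^{-13/2}.
$$
Thus $\|U_2-U_1\|_x\le Cn^{-5/2}$, and (11) holds. ∎

**Proof of Theorem 3.** For positive integers $k$, $J$, $T\le n$ and for $0<\tau\le1/2$, put
$$
g(z)=\Big(\frac1k\sum_{j=1}^kz^j\Big)^J,\qquad R=1+\tau g,\qquad \mu_1=\frac1{1+\tau}.
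$$
Then $\|g\|_1=1$, $\|g\|_2^2\le1/k$ and $\|1/R-1\|_1\le2\tau$. Write $\mathbf 1=\sum_{t<n}z^t$ and $e=\sum_te_tz^{t-1}=e'+e''$, where $e'$ contains the terms of degree less than $T$. Define
$$
U_0=\mathbf 1+e,\qquad U_2=[R(\mu_1\mathbf 1+e)],\qquad U_1=U_2-\tau[ge''] .
$$
Thus
$$
U_1=\mathbf 1-\mu_1\tau[(1-g)\mathbf 1]+e+\tau[ge'] .
$$
The coefficients of $[(1-g)\mathbf 1]$ lie in $[0,1]$, and at most $kJ$ of them are nonzero. The map $e\mapsto e+\tau[ge']$ is triangular with unit diagonal. The Gaussian Kullback–Leibler formula gives
$$
\mathrm{KL}(U_1\,\|\,U_0)\le\tfrac12\tau^2(kJ+T/k). \tag{12}
$$
We take $\tau=\frac12(kJ+T/k)^{-1/2}$. By Pinsker's inequality, the laws of $U_0$ and $U_1$ are within $1/4$ in total variation. Both $U_1$ and $U_2$ have covariance at least $I_n/4$. W.h.p., $\|U_1\|_1\le n^2/2$ and $\|e\|_1\le n^2$.

In each case we construct two priors, with $\mu=1$ and $\mu=\mu_1$, which put mass $1-o(1)$ on $\mathcal P$ and give laws of the data within $1/4+o(1)$ of each other. Since $1-\mu_1\ge\tau/2$, Le Cam's testing argument then shows that every estimator errs by at least $\tau/4$, at some point of the class, with probability at least $3/8-o(1)$.

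i) Take $T=n$, $J=1$ and $k=\lceil\sqrt n\rceil$, so that $\tau\asymp n^{-1/4}$ and $U_1=U_2$. The data are $U_0$ under $(\mu,\phi)=(1,1)$ and $U_2$ under $(\mu_1,[1/R])$. Both filters belong to $\mathcal P$ for large $n$.

If both intercepts are zero, the term $kJ$ disappears from (12). Then $k=\lceil m\rceil$ allows $\tau\asymp(m/n)^{1/2}$, and $g(r)\ge1/2$. This proves the lower bound in Remark 2.

ii) Let $\theta=\{c_A/(n\log n)\}^{1/3}$, with $c_A>0$ small, and take
$$
\Omega=\{|z|\le1,\ \operatorname{Re}z\le1-\theta^2\},\qquad k=\lceil6/\theta\rceil,\qquad J=\lceil52\log n\rceil,\qquad T=\lceil104\,\theta^{-2}\log n\rceil .
$$
Then $\tau\asymp(\theta/\log n)^{1/2}\asymp n^{-1/6}(\log n)^{-2/3}$.

Let $z\in\Omega$. If $|1-z|\ge\theta$, then $|g(z)|\le3^{-J}\le n^{-52}$. Otherwise $|z|^2\le1-\theta^2$, so $|z|^T\le n^{-52}$. Hence $\|U_2-U_1\|_\Omega\le n^{-50}$ w.h.p., and Lemma 3 applies.

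Put $s(z)=1-(1-\theta)z$, $\varepsilon=8n\theta^3=8c_A/\log n$ and
$$
\phi_0(z)=(1-z)\exp\{-\varepsilon z/s(z)\}.
$$
The two priors are
$$
(\mu,\phi)=\big(1,[\phi_0(1+h)]\big)\qquad\text{and}\qquad(\mu,\phi)=\big(\mu_1,[\phi_0(1+h)/R]\big).
$$
The one-to-one transform $[\phi_0Y]$ of the data equals $[U_0/(1+h)]$ under the first prior and $[U_2/(1+h)]$ under the second. By (12) and Lemma 3, their laws are within $1/4+o(1)$.

It remains to check that both filters belong to $\mathcal P$ w.h.p. On the closed unit disc, $\operatorname{Re}\{z/s(z)\}\ge-1$ and $|1-z|\le2|s(z)|$. Hence $F=\phi_0-(1-z)$ satisfies $F(0)=0$ and $|F'|\le C\varepsilon/|s|$. Hardy's coefficient inequality gives
$$
\|F\|_1\le\frac12\int|F'(e^{i\omega})|\,d\omega\le C\varepsilon\log(1/\theta)\le Cc_A .
$$
So $\|\phi_0-1\|_1\le(1+A)/2$ when $c_A$ is small.

On the straight part of $\partial\Omega$ we have $|1-z|\le\sqrt2\,\theta$. Therefore $\operatorname{Re}s\ge\theta$ and $|s|\le(1+\sqrt2)\theta$ there. Since $z/s=(1/s-1)/(1-\theta)$, this gives $\operatorname{Re}(z/s)\ge1/(6\theta)$, and
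$$
|\phi_0(z)|\le e^{-4n\theta^2/3}\le|z|^n .
$$
On the circular part, $|\phi_0|\le C$. Thus $|\phi_0(z)|\le C|z|^n$ on all of $\partial\Omega$. Cauchy's formula on $\partial\Omega$ bounds every coefficient of $[\phi_0h]$ by $C\|h\|_\Omega$. Hence $\|[\phi_0h]\|_1\le Cn^{-2}$ w.h.p. Division by $R$ changes the filter by $O(\tau)$ in $\|\cdot\|_1$. Both priors therefore satisfy $\sum|\rho_j|\le A$ w.h.p.

iii) Use the same two priors with $\phi_0=1$ and
$$
\Omega=\{|z|\le e^{-L/(2n)}\},\qquad J=1,\qquad T=\min\{n,\lceil104\,n\log n/L\rceil\},\qquad k=\lceil\sqrt T\rceil .
$$
Either $e''=0$ or $|z|^T\le n^{-52}$ on $\Omega$, so Lemma 3 applies. W.h.p., both $h$ and $[1/(1+h)]-1$ have $\Omega$-norm at most $2n^{-3}$. By Cauchy's estimates, their coefficient norms $\|\cdot\|_1$ are at most $2n^{-2}e^{L/2}$. Hence P1) holds w.h.p. under both priors. Finally, $\tau\asymp T^{-1/4}\ge c\{L/(n\log n)\}^{1/4}$. ∎

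## 4 Concluding remarks

The intercept of an autoregression started from rest can be estimated at a polynomial rate, with asymptotically exact uniform confidence intervals, even when the number of parameters equals the sample size. The optimal exponent falls from $1/4$ to $1/6$ as soon as the bound on $\sum|\rho_j|$ exceeds one.

Some condition on the start is necessary. The stationary Gaussian solution of $y_t=\mu+\rho y_{t-n}+e_t$ gives $n$ iid observations with mean $\mu/(1-\rho)$ and variance $\sigma^2/(1-\rho^2)$, and these do not identify $\mu$.

Several questions remain. Our upper and lower bounds differ by powers of $\log n$. Under an infinite variance we have proved uniform consistency, but no rate. Under P2), the interval from Theorem 2 ii) has length of order $n^{-1/8}\sqrt{\log n}$, and we have not derived a limit law for the faster estimator $\tilde\mu$. Finally, the estimator of Theorem 1 is explicit, but we give no efficient algorithm for finding the admissible filter used in Theorem 2.
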